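# Sharp thresholds for the element-wise RSAV algorithm with a non-diagonal splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The element-wise relaxed scalar auxiliary variable (E-RSAV) algorithm of Zhang, Zhang, Shen and Lin dissipates a modified energy for every positive semi-definite splitting operator, but its convergence analysis requires a diagonal operator. We determine how far this requirement can be dropped for an $L$-smooth objective $f$ with $\inf f>0$. First, if $\Delta t\le 1/L$ and $f(x^0)/\inf f<K:=e^{2\pi/\sqrt{27}}\approx3.35$, the auxiliary variables obey an explicit positive lower bound that is independent of the splitting and the dimension. For bounded splittings the gradients then tend to zero. The bound and the constant $K$ are optimal: for every larger ratio there is a strongly convex quadratic on which, for each small $\Delta t$, a suitable splitting drives the iterates to a non-stationary point. Second, every fixed non-diagonal splitting has an explicit critical step size. Below it, the gradients tend to zero from every starting point if $L$ is small enough. Above it, the algorithm fails on quadratics with arbitrarily small $L$. Finally, when a strongly convex quadratic is split by its own Hessian, the algorithm reaches the minimizer for all step sizes and starting points if and only if the Hessian is diagonal.

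## 1. Introduction

Many algorithms for the unconstrained problem
$$\min_{x\in\mathbb R^m}f(x)$$
are time discretizations of the gradient flow $\dot x=-\nabla f(x)$. The explicit Euler scheme gives gradient descent. Treating a positive semi-definite splitting operator $\mathcal L$ implicitly gives a preconditioned method. Two natural choices of $\mathcal L$ are a Hessian and a discrete Laplacian, the latter as in Laplacian smoothing [7].

The scalar auxiliary variable (SAV) approach [9] adds an unknown $r\approx\sqrt f$ and yields linear schemes in which $r^2$ decreases for every step size. The relaxation of Jiang, Zhang and Zhao [2] pulls $r$ back toward $\sqrt f$ after each step. Liu, Shen and Zhang [6] turned the relaxed scheme (RSAV) into an optimizer and used it with a discrete Laplacian. For a single auxiliary variable, general operators and preconditioners are analyzed in [4, 8]. Feng and Liu [1] showed that adding a large constant to $f$ secures convergence of a related scalar method.

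Element-wise methods keep one variable $r_i$ for each coordinate. The AEGD method of Liu and Tian [5] does so with $\mathcal L=0$. Zhang, Zhang, Shen and Lin [13] added both a splitting and a relaxation, obtaining E-RSAV; a stochastic version with $\mathcal L=0$ appears in [11]. The energy law in [13] holds for every $\mathcal L$. The remaining analysis is narrower: the lower bound on $r_i$ in [13, Theorem 3.3] assumes a diagonal $\mathcal L$, and dissipation of the original energy and linear convergence are shown for $\mathcal L=0$. The experiment in [13] with a Hessian splitting also uses a diagonal Hessian. We know of no convergence theorem or counterexample for E-RSAV with a non-diagonal operator. Other limitations of energy-stable schemes, concerning pointwise monotonicity, are studied in [3].

The difficulty is that a non-diagonal operator moves energy between coordinates. One $r_i$ can lose energy faster than $f$ does, while the surplus in the other coordinates is discarded by the relaxation. If $r_i$ tends to zero, the algorithm no longer responds to $\partial_if$. We measure this effect exactly.

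Our results, for $L$-smooth $f$ with $\inf f>0$ and $m\ge2$, are the following.

1. For $\Delta t\le1/L$ and $f(x^0)/\inf f<K=e^{2\pi/\sqrt{27}}$, we prove a lower bound on $r_i^n$ that holds for all sequences of splitting operators (Theorem 3.1).
2. We show that neither the bound nor $K$ can be improved, however small the step size, if the splitting may depend on the step size (Theorem 4.2).
3. For each fixed non-diagonal $\mathcal L$ we identify a critical step size $\Delta t_*$. If $1/\Delta t\ge1/\Delta t_*+L/(2\psi)$, where $\psi$ is the relaxation parameter, then $r_i^n=\sqrt{f(x^n)}$ throughout and the original energy decreases (Theorem 3.3). If $\Delta t>\Delta t_*$, the algorithm fails on strongly convex quadratics with arbitrarily small $L$ (Theorem 4.4).
4. For the one-dimensional periodic Laplacian with mesh size $h$, this is a CFL condition: $\Delta t_*/h^2\to2\psi+\sqrt{2\psi}$ as the mesh is refined.
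5. For every non-diagonal positive definite Hessian, the Hessian splitting of the corresponding quadratic fails from an open set of starting points at all large step sizes (Theorem 5.1).

Section 2 recalls the scheme and defines $\Delta t_*$. Section 3 contains the convergence analysis, and Section 4 shows that it is sharp. Section 5 treats the Laplacian and Hessian splittings, and Section 6 concludes.

## 2. The E-RSAV algorithm with a general splitting

Throughout, $\nabla f$ is $L$-Lipschitz, $\delta:=\inf f>0$, $m\ge2$ and $\psi\in(0,1)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_i$ for the standard basis, $\mathbf 1$ for the vector of ones, and $\odot$ for the entrywise product.

### 2.1. The scheme

Let $\mathcal L^n$ be symmetric positive semi-definite and put $g_n=\sqrt{f(x^n)}$. Within one step we drop the index $n$ and mark level $n+1$ by a superscript $+$. Set
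$$p=\nabla f(x),\qquad s=x^+-x,\qquad A=I+\Delta t\,\mathcal L^n .$$
Starting from $r^0=g_0\mathbf 1$, the E-RSAV scheme of [13] solves
$$\frac{(As)_i}{\Delta t}+\frac{\tilde r_i}{g}\,p_i=0,\qquad \tilde r_i=r_i+\frac{p_is_i}{2g},\qquad i=1,\dots,m. \tag{2.1}$$
It then sets $r_i^+=t\tilde r_i+(1-t)g^+$, with the least $t\in[0,1]$ for which
$$|r_i^+|\le b_i:=\big(\tilde r_i^2+\psi s_i^2/\Delta t\big)^{1/2}.$$

**Lemma 2.1.** *Let $\boldsymbol\rho=r/g$ and $D=\operatorname{diag}\big(p_i^2/(2f)\big)$. Then*
$$r_i^+=\min\{g^+,b_i\},\qquad\text{so that } 0\le r_i\le g \text{ at every level}, \tag{2.2}$$
$$(A/\Delta t+D)s=-\boldsymbol\rho\odot p, \tag{2.3}$$
$$\tilde r_i^2=r_i^2-(\tilde r_i-r_i)^2-s_i(As)_i/\Delta t. \tag{2.4}$$
*Moreover $\|D\|\le L$ and $g^+\le(1+\Delta tL)g$.*

*Proof.* If $g^+\le b_i$, then $t=0$. Otherwise $g^+>b_i\ge|\tilde r_i|$, and the first admissible point on the way from $g^+$ to $\tilde r_i$ is $b_i$. This gives (2.2). Eliminating $\tilde r_i$ from (2.1) gives (2.3). Multiplying the first equation of (2.1) by $s_i$ gives $2\tilde r_i(\tilde r_i-r_i)=-s_i(As)_i/\Delta t$, which is (2.4).

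Since $0<f(x-p/L)\le f(x)-\|p\|^2/(2L)$, we have $\|p\|^2\le2Lf$. Hence $\|D\|\le L$, and $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. By (2.3), $\|s\|\le\Delta t\|p\|\le\Delta t\sqrt{2L}\,g$, and the last claim follows. ∎

Summing (2.4) and using (2.2) recovers the energy law of [13]:
$$\|r^+\|^2\le\|r\|^2-(1-\psi)\|s\|^2/\Delta t. \tag{2.5}$$

### 2.2. The critical step size

For a fixed operator $\mathcal L$ and $A=I+\Delta t\mathcal L$, define
$$q_i(u)=(Au,u)-u_i(Au)_i+\psi u_i^2,\qquad \theta_i(\Delta t)=A_{ii}-\frac1{(A^{-1})_{ii}} .$$

**Lemma 2.2.** *If $\mathcal L$ is not diagonal, there is a unique $\Delta t_*>0$ such that*
$$\max_i\theta_i(\Delta t_*)=4\psi. \tag{2.6}$$
*If $\mathcal L$ is diagonal, put $\Delta t_*=\infty$. For $\Delta t>\Delta t_*$, some $q_i$ takes a negative value. For $\Delta t\le\Delta t_*$,*
$$q_i(u)\ge\psi\,(1-\Delta t/\Delta t_*)\|u\|^2\qquad\text{for all } i \text{ and } u. \tag{2.7}$$

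*Proof.* Delete row and column $i$ from $A$ and $\mathcal L$ to obtain $A'$ and $\mathcal L'$. Let $\ell$ be the $i$th column of $\mathcal L$ without its diagonal entry. The Schur complement formula gives
$$\theta_i=\Delta t^2\big((I+\Delta t\mathcal L')^{-1}\ell,\ell\big).$$
If $\ell\ne0$, this increases strictly from $0$ to $\infty$ with $\Delta t$. So (2.6) has exactly one solution.

Let $y$ be $u$ without its $i$th entry. Then
$$q_i(u)=(A'y,y)+\Delta t\,u_i(\ell,y)+\psi u_i^2,$$
whose minimum over $y$ is $(\psi-\theta_i/4)u_i^2$. Thus all $q_i$ are nonnegative exactly when $\Delta t\le\Delta t_*$. Finally, $q_i(u)$ is affine in $\Delta t$ and is at least $\psi\|u\|^2$ at $\Delta t=0$. This gives (2.7). ∎

## 3. Convergence analysis of the E-RSAV scheme

### 3.1. Positive lower bound of $r_i^n$ for arbitrary splittings

Define
$$\Phi(\rho)=\int_\rho^1\frac{2(1-t)}{1-t+t^2}\,dt,\qquad 0\le\rho\le1 .$$
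This function decreases strictly from $\Phi(0)=2\pi/\sqrt{27}=\log K$ to $\Phi(1)=0$. For $1\le\kappa<K$, let $\varrho(\kappa)\in(0,1]$ solve $\Phi(\varrho)=\log\kappa$.

**Theorem 3.1.** *Let $\Delta t\le1/L$, and let $\mathcal L^n$ be any symmetric positive semi-definite matrices. Put $c_n=\min_{k\le n}g_k$ and $\kappa_n=f(x^0)/c_n^2$.*

*(i) If $\kappa_n<K$, then $r_i^n\ge\varrho(\kappa_n)c_n$ for all $i$. In particular, if $\kappa:=f(x^0)/\delta<K$, then*
$$r_i^n\ge\varrho(\kappa)\sqrt\delta\qquad\text{for all } i \text{ and } n. \tag{3.1}$$

*(ii) If $\sup_n\|\mathcal L^n\|<\infty$ and $\inf_nf(x^n)>f(x^0)/K$, then $\sum_n\|\nabla f(x^n)\|^2<\infty$. The second condition holds whenever $\kappa<K$.*

*Proof.* For $c>0$, consider
$$Z_c(r,g)=\sum_i(r_i-c)^2+2c(g-c).$$

*Step 1: a fixed level $c$.* Let $0<c\le g$, and put $\hat g=\max\{c,g^+\}$ and $\hat r_i=\min\{\hat g,b_i\}$. We claim that
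$$Z_c(\hat r,g^+)\le Z_c(r,g). \tag{3.2}$$
Concavity of the square root and $L$-smoothness give
$$g^+-g\le\frac{f^+-f}{2g}\le\sum_i(\tilde r_i-r_i)+\frac{L\|s\|^2}{4g}.$$
Together with (2.4) and $A\succeq I$, this yields
$$Z_c(\tilde r,g^+)-Z_c(r,g)\le\Big(\frac{cL}{2g}-\frac1{\Delta t}\Big)\|s\|^2. \tag{3.3}$$

Next we show that
$$(\hat r_i-c)^2-(\tilde r_i-c)^2\le\Big(1-\frac c{\hat g}\Big)\frac{s_i^2}{\Delta t}. \tag{3.4}$$
If $\hat r_i<\tilde r_i$, then $\hat r_i=\hat g\ge c$ and the left side is negative. If $\hat r_i\ge\tilde r_i$, then $\hat r_i+\tilde r_i\le2\hat g$, so the left side equals
$$(\hat r_i-\tilde r_i)(\hat r_i+\tilde r_i-2c)\le(1-c/\hat g)(\hat r_i^2-\tilde r_i^2).$$
Since $0\le\hat r_i\le b_i$, (3.4) follows.

Adding (3.3) and (3.4) gives
$$Z_c(\hat r,g^+)-Z_c(r,g)\le c\Big(\frac L{2g}-\frac1{\hat g\,\Delta t}\Big)\|s\|^2 .$$
By Lemma 2.1, $\hat g\le2g$. Since $\Delta tL\le1$, the right side is nonpositive, which proves (3.2).

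*Step 2: lowering the level.* Let $E_n=Z_{c_n}(r^n,g_n)^{1/2}$ and
$$\bar E(c)=c\,\big(1-\varrho(g_0^2/c^2)\big),\qquad g_0/\sqrt K<c\le g_0 .$$
Differentiating $\Phi(\varrho)=\log(g_0^2/c^2)$ shows that
$$\frac{d}{dc}\bar E^2=-2(c-\bar E)<0,\qquad \bar E(g_0)=0. \tag{3.5}$$
We prove by induction that $E_n\le\bar E(c_n)$ as long as $\kappa_n<K$. Both sides vanish at $n=0$.

Apply (3.2) with $c=c_n$. If $g_{n+1}\ge c_n$, then $c_{n+1}=c_n$ and $\hat r=r^{n+1}$, so $E_{n+1}\le E_n$.

Otherwise $c_{n+1}=g_{n+1}=c_n-d$ with $d>0$. By (2.2) and (3.2), respectively,
$$E_{n+1}^2=\sum_i(c_{n+1}-b_i)_+^2,\qquad \sum_i(c_n-b_i)_+^2\le E_n^2+2c_nd,$$
where $(\cdot)_+$ is the positive part. Suppose that $E_{n+1}>\bar E(c_{n+1})$. Then some term of the first sum is nonzero. As the $\ell^1$ norm dominates the $\ell^2$ norm, the second sum is at least $(E_{n+1}+d)^2$. Hence
$$E_{n+1}^2\le\bar E(c_n)^2+2\int_{c_{n+1}}^{c_n}(c-E_{n+1})\,dc\le\bar E(c_n)^2+2\int_{c_{n+1}}^{c_n}\big(c-\bar E(c)\big)\,dc=\bar E(c_{n+1})^2 .$$
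Here the second inequality uses that $\bar E$ is decreasing, and the equality is (3.5). This contradiction completes the induction.

*Step 3: conclusion.* Since $g_n\ge c_n$, we have $r_i^n\ge c_n-E_n\ge\varrho(\kappa_n)c_n$. As $\varrho$ is decreasing, (i) follows.

Also $2c_n(g_n-c_n)\le E_n^2\le c_n^2$, so $g_n\le\frac32c_n$. Under the assumptions of (ii), $\kappa_\infty:=\sup_n\kappa_n<K$, and therefore $r_i^n/g_n\ge\frac23\varrho(\kappa_\infty)$. Equation (2.3) gives
$$\tfrac23\varrho(\kappa_\infty)\|p^n\|\le\big(1/\Delta t+\|\mathcal L^n\|+L\big)\|s^n\|,$$
and $\sum_n\|s^n\|^2<\infty$ by (2.5). ∎

**Remark 3.2.** Let $\Delta t\le1/L$ and let the splittings be bounded.

(a) The bound (3.1) gives the value $\sqrt\delta/2$ of [13, Theorem 3.3] precisely when $\kappa\le\frac34\sqrt K\approx1.37$.

(b) One can arrange $\kappa<K$ by adding a constant to $f$. The shifted infimum must exceed $(f(x^0)-\inf f)/(K-1)\approx0.43\,(f(x^0)-\inf f)$.

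(c) At $\kappa=K$ the iterates still cannot converge to a non-stationary point. Either (ii) applies or $\inf_nf(x^n)=\delta$, and $\|\nabla f\|^2\le2L(f-\delta)$.

(d) Suppose that we reset $r^n=g_n\mathbf 1$ whenever $f$ has fallen to a third of its value at the previous reset, counting $n=0$ as the first. There are finitely many resets, and (ii) applies after the last one because $3<K$. Thus the gradients tend to zero for every $\kappa$. The modified energy may increase at a reset. Resetting a scalar variable at every step is discussed in [6].

### 3.2. Dissipation of the original energy below the critical step size

For a fixed splitting, a step size restriction can replace the condition on $f(x^0)/\delta$.

**Theorem 3.3.** *Let $\mathcal L^n\equiv\mathcal L$ and suppose that*
$$\frac1{\Delta t}\ge\frac1{\Delta t_*}+\frac L{2\psi}. \tag{3.6}$$
*Then, for every starting point, $r^n=g_n\mathbf 1$ for all $n$, and*
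$$f(x^{n+1})\le f(x^n)-\epsilon_0\|\nabla f(x^n)\|^2,\qquad \epsilon_0=\frac{\Delta t\,(1-\Delta tL/2)}{1+\Delta t(\|\mathcal L\|+L)}>0. \tag{3.7}$$
*In particular $\nabla f(x^n)\to0$. If $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-\delta)$, then $f(x^n)-\delta\le(1-2\mu\epsilon_0)^n(f(x^0)-\delta)$.*

*Proof.* By (2.7) and (3.6), $q_i(s)\ge\frac12\Delta tL\|s\|^2$. Suppose that $r=g\mathbf 1$. Then $\tilde r_i^2\ge f+p_is_i$, and (2.3) gives $p_js_j\le-s_j(As)_j/\Delta t$ for every $j$. Therefore
$$f^+\le f+(p,s)+\frac L2\|s\|^2\le\tilde r_i^2-\frac1{\Delta t}\sum_{j\ne i}s_j(As)_j+\frac L2\|s\|^2=b_i^2-\frac{q_i(s)}{\Delta t}+\frac L2\|s\|^2\le b_i^2 .$$
By (2.2), $r^+=g^+\mathbf 1$.

Consequently $s=-B^{-1}p$ at every step, where $B=A/\Delta t+D$ satisfies $I/\Delta t\preceq B\preceq(1/\Delta t+\|\mathcal L\|+L)I$. Thus
$$f^+\le f-(1-\Delta tL/2)(B^{-1}p,p),$$
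and $\Delta tL\le2\psi<2$. This gives (3.7), from which the other claims follow. ∎

**Remark 3.4.** Scalar RSAV has no counterpart of $\Delta t_*$. If $r=g$ and $\Delta tL\le2\psi$, then $f^+\le f+(p,s)+\frac L2\|s\|^2\le\tilde r^2+\psi\|s\|^2/\Delta t$, whatever $\mathcal L$ is. A related tracking condition for a scalar variable, and the scalar form of (2.2), appear in [12].

## 4. Sharpness of the two thresholds

### 4.1. A quadratic valley

Both counterexamples use a quadratic whose narrow valley forces the iterates to move in a prescribed direction $u$. The proof is a slow–fast argument of the usual invariant cone type, carried out for the discrete scheme.

Fix a symmetric matrix $A\succeq I$ and a vector $u$ such that
$$(Au,u)=1,\qquad q_1(u)<0,\qquad q_j(u)>0\quad(j\ge2). \tag{4.1}$$
Put $z=Au$, $w=u_1z_1$ and $\beta=1-q_1(u)=w-\psi u_1^2$. Since $\|u\|\le1$, we have $1<\beta\le w\le\beta+1$. For $0\le\rho\le1$, define
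$$\phi(\rho)=w-(w-1)\rho\ge1,\qquad \chi(\rho)=\beta-\rho\phi(\rho),\qquad \Phi_u(\rho)=\int_\rho^1\frac{2\phi(t)}{\chi(t)}\,dt .$$
The inequality $w\le\beta+1$ gives
$$\chi(\rho)\ge(\beta-1)(1-\rho+\rho^2)+(1-\rho)^2\ge\tfrac34(\beta-1)>0,$$
so $\Phi_u(0)$ is finite.

**Lemma 4.1.** *For every $\varepsilon>0$ there are a symmetric matrix $H$ with $0\prec H\preceq A$ and a nonempty open cone $\mathcal C\subset\mathbb R^m\setminus\{0\}$ with the following property. Let $\Delta t>0$, $\delta>0$, $0<\tau\le1/w$ and $x^0\in\mathcal C$. Apply E-RSAV with $\mathcal L=(A-I)/\Delta t$ to*
$$f(x)=\delta+\frac{\tau}{2\Delta t}(Hx,x).$$
*Then $f(x^n)$ and $\rho_n:=r_1^n/g_n$ decrease, and*
$$\log\frac{f(x^0)}{f(x^n)}\le(1+\varepsilon)\Phi_u(\rho_n). \tag{4.2}$$
*If $\log(f(x^0)/\delta)>(1+\varepsilon)\Phi_u(0)$, then $r_1^n\to0$ and $x^n$ converges to a non-stationary point.*

*Proof.* The substitution $x=\sqrt{\Delta t}\,y$ reduces the claim to $\Delta t=1$. Let $\eta>0$ be small and set
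$$H=A-(1-\eta^2)zz^T .$$
Since $(z,x)^2\le(Ax,x)$, we have $\eta^2A\preceq H\preceq A$. Also $Hu=\eta^2z$ and $(Hu,u)=\eta^2$. All $O(\cdot)$ constants below depend only on $A$, $u$ and $\psi$.

Consider a state with $r_j=g$ for $j\ge2$ and $\rho=r_1/g\in(0,1]$. Define
$$\alpha=p_1/z_1,\qquad \sigma=\rho\alpha,\qquad v=\boldsymbol\rho\odot p-\sigma z,\qquad N(v)=\|v\|+2\|z\|\,|(u,v)| .$$
Thus $v_1=0$ and $v_j=p_j-\sigma z_j$ for $j\ge2$. Call the state *admissible* if $N(v)<\eta\sigma$; this forces $0<\sigma\le\alpha$. Let $\mathcal C$ be the set of $x^0$ whose initial state is admissible. It is an open cone, does not depend on $\tau$ or $\delta$, and contains $u$. We show that one step preserves admissibility.

*Step 1: the increment.* We have $\|p\|=O(\alpha)$ and
$$(u,p)=\alpha\phi(\rho)+(u,v)\ge(1-\eta)\alpha .$$
The Cauchy–Schwarz inequality for $H$ gives $(u,p)^2=\tau^2(Hu,x)^2\le2\tau\eta^2f$. Hence
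$$\gamma:=\alpha^2/f=O(\tau\eta^2),\qquad \|D\|=O(\gamma).$$
By (2.3), $(A+D)s=-\sigma z-v$, so
$$As=-\sigma z-v+O(\gamma\sigma),\qquad s=-\sigma u+O(\eta\sigma). \tag{4.3}$$

*Step 2: the energies.* By (4.3), $(p,s)=-\sigma\alpha(\phi(\rho)+O(\eta))$ and $(Hs,s)=O(\eta^2\sigma^2)$. Therefore
$$f^+=f-\sigma\alpha\big(\phi(\rho)+O(\eta)\big)=f\,\big[1-\gamma\rho\big(\phi(\rho)+O(\eta)\big)\big]. \tag{4.4}$$
Since $(\tilde r_j-r_j)^2=O(\gamma\sigma^2)$, (2.4) and (4.3) give, for every $j$,
$$b_j^2=r_j^2-\sigma^2\big(1-q_j(u)+O(\eta)\big). \tag{4.5}$$

For $j\ge2$, we use $\alpha\ge\sigma$ and $\phi\ge1$ to get $b_j^2-f^+\ge\sigma^2(q_j(u)-O(\eta))>0$. Thus $r_j^+=g^+$.

For $j=1$, we have $\sigma^2=\gamma r_1^2$. Dividing (4.5) by (4.4) gives
$$b_1^2/f^+=\rho^2\big[1-\gamma\big(\chi(\rho)+O(\eta)\big)\big]<1 .$$
Thus $r_1^+=b_1$ and
$$\rho^+=\rho\,\big[1-\tfrac12\gamma\big(\chi(\rho)+O(\eta)\big)\big]\in(0,\rho). \tag{4.6}$$

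*Step 3: the cone.* Write $H=(I-zu^T)A+\eta^2zz^T$ and note that $(I-zu^T)z=0$. From (4.3),
$$p^+=p+\tau Hs=p-\tau\big(v-(u,v)z\big)+O(\tau\eta^2\sigma).$$
The first component gives $\alpha^+=\alpha+\tau(u,v)+O(\tau\eta^2\sigma)$. Since $\rho^+=\rho(1+O(\tau\eta^2))$, we obtain
$$\sigma^+=\sigma+\tau\rho(u,v)+O(\tau\eta^2\sigma),$$
$$v^+=(1-\tau)v+\tau(1-\rho)(u,v)(z-z_1e_1)+O(\tau\eta^2\sigma).$$
Because $(u,z-z_1e_1)=1-w$, it follows that
$$(u,v^+)=\big[1-\tau-\tau(1-\rho)(w-1)\big](u,v)+O(\tau\eta^2\sigma).$$
The bracket lies in $[0,1-\tau]$, since $\tau w\le1$. Consequently
$$N(v^+)\le(1-\tau/2)N(v)+O(\tau\eta^2\sigma),\qquad \sigma^+\ge\sigma\big(1-O(\tau\eta)\big).$$
For $\eta$ small, independently of $\tau$, this implies $N(v^+)<\eta\sigma^+$. So every state along the orbit is admissible.

*Step 4: summation.* The function $\phi/\chi$ is smooth and positive on $[0,1]$, and $\rho-\rho^+=O(\eta)$. Comparing (4.4) with (4.6) gives
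$$\log\frac f{f^+}=\big(1+O(\eta)\big)\int_{\rho^+}^{\rho}\frac{2\phi(t)}{\chi(t)}\,dt .$$
Summing over the steps proves (4.2) for small $\eta$.

Under the last hypothesis of the lemma, $f(x^n)$ decreases to a limit larger than $\delta$. Then $\|p^n\|$, $\alpha_n$ and $\gamma_n$ are bounded above and away from zero. By (4.6), $\rho_n\to0$ geometrically. By (4.3), $\|s^n\|=O(\rho_n\alpha_n)$ is summable. Hence $x^n$ converges to a point where $f>\delta$, and such a point is not stationary. ∎

### 4.2. Sharpness of the energy ratio

A *graph Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and zero row sums. It is positive semi-definite.

**Theorem 4.2.** *Let $P$ be an $m\times m$ graph Laplacian with $P_{11}>0$. Let $\kappa>1$ with $\kappa\ne K$, and let $\varepsilon_0>0$. There are $\nu>0$, $\Delta t_0>0$, a strongly convex quadratic $f$ with $\min f=1$, and a point $x^0$ with $f(x^0)=\kappa$, such that the following holds for every $\Delta t\le\Delta t_0$ and $\mathcal L=\nu P/\Delta t$.*

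*(i) If $\kappa>K$, then $r_1^n\to0$ and $x^n$ converges to a non-stationary point. The same is true for all starting points near $x^0$.*

*(ii) If $\kappa<K$, then $\lim_nr_1^n\le\varrho(\kappa)+\varepsilon_0$.*

*Proof.* Take $A=I+\nu P$ and $\hat u=\mathbf 1+\nu^{-1/2}e_1$. Then
$$A\hat u=\hat u+\sqrt\nu\,Pe_1,\qquad (A\hat u,\hat u)=\|\hat u\|^2+P_{11}.$$
The last quantity exceeds $1$ and stays bounded as $\nu\to\infty$. For $j\ge2$ we have $\hat u_j(A\hat u)_j=1+\sqrt\nu P_{j1}\le1$, so $q_j(\hat u)>0$. On the other hand, $\hat u_1(A\hat u)_1\ge\sqrt\nu P_{11}$.

Let $u$ be the multiple of $\hat u$ with $(Au,u)=1$. Then $w\to\infty$ as $\nu\to\infty$, and $w-1\le\beta\le w$. So (4.1) holds for large $\nu$. Moreover
$$\phi(\rho)/w\to1-\rho,\qquad \chi(\rho)/w\to1-\rho+\rho^2$$
uniformly on $[0,1]$. Therefore $\Phi_u\to\Phi$ uniformly.

Put $\bar\rho=0$ in case (i) and $\bar\rho=\min\{1,\varrho(\kappa)+\varepsilon_0\}$ in case (ii). In both cases $\Phi(\bar\rho)<\log\kappa$. Choose $\nu$ large and $\varepsilon$ small so that
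$$(1+\varepsilon)\Phi_u(\bar\rho)<\log\kappa .$$
Take $H$ and $\mathcal C$ from Lemma 4.1. Let $f=1+\frac12(Hx,x)$, choose $x^0\in\mathcal C$ with $f(x^0)=\kappa$, and set $\Delta t_0=\min\{1/w,1/\|H\|\}$. The lemma applies with $\tau=\Delta t$ and proves (i).

In case (ii), Theorem 3.1 gives $f(x^n)\to1$. Hence $r_1^n\to\rho_\infty:=\lim_n\rho_n$, and (4.2) gives $\log\kappa\le(1+\varepsilon)\Phi_u(\rho_\infty)$. As $\Phi_u$ is decreasing, $\rho_\infty<\bar\rho$. ∎

Thus (3.1) is the best possible bound for every $\kappa<K$ and in every dimension $m\ge2$. The smoothing matrix $A=I+\nu P$ is the same for all $\Delta t$, so $\mathcal L$ grows as $\Delta t\to0$. By Theorem 3.3, this growth is unavoidable.

### 4.3. Sharpness of the critical step size

To apply Lemma 4.1 to an arbitrary operator, we need a direction in which exactly one $q_i$ is negative.

**Lemma 4.3.** *If $\Delta t>\Delta t_*$, then after relabeling the coordinates there is a vector $u$ satisfying (4.1).*

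*Proof.* For $i\ne j$ and $y,y'\in\mathbb R^m$, let $R_{ij}(y,y')$ be the resultant of the two binary quadratic forms $q_i(ay+by')$ and $q_j(ay+by')$ in $(a,b)$. It is a polynomial in $(y,y')$. At $(y,y')=(e_i,e_j)$ the two forms are
$$\psi a^2+A_{ij}ab+A_{jj}b^2,\qquad A_{ii}a^2+A_{ij}ab+\psi b^2 .$$
A nontrivial common complex zero would satisfy $(A_{ii}-\psi)a^2=(A_{jj}-\psi)b^2$. Both coefficients are positive, so this zero would be proportional to a real vector. That is impossible, because the sum of the two forms is positive definite. Hence $R_{ij}$ is not the zero polynomial.

The open set where all $q_j$ are positive contains $e_1$. The open set where some $q_j$ is negative is nonempty by Lemma 2.2. We can therefore choose $y$ in the first set and $y'$ in the second with $R_{ij}(y,y')\ne0$ for all $i\ne j$. No two of the forms $q_j$ then vanish at the same point of the segment $y(t)=(1-t)y+ty'$.

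Let $t_0=\inf\{t\in[0,1]:\min_jq_j(y(t))<0\}$. At $y(t_0)$ exactly one form vanishes and the others are positive. There are points $t>t_0$ arbitrarily close to $t_0$ at which this form is negative and the others remain positive. Normalizing such a $y(t)$ gives $u$. ∎

**Theorem 4.4.** *Let $\mathcal L$ be symmetric positive semi-definite and not diagonal, and let $\Delta t>\Delta t_*$. For every $L>0$ and $\delta>0$ there are a strongly convex $L$-smooth quadratic with minimum $\delta$ and a nonempty open set of starting points from which E-RSAV converges to a non-stationary point.*

*Proof.* Take $u$ from Lemma 4.3 and apply Lemma 4.1 with $\varepsilon=1$ and $\tau=\min\{1/w,\Delta tL/\|A\|\}$. The open set is $\{x\in\mathcal C:\log(f(x)/\delta)>2\Phi_u(0)\}$. ∎

**Remark 4.5.** These quadratics satisfy $0\prec\Delta t\nabla^2f\preceq A$. Hence the iteration $x^+=x-\Delta tA^{-1}\nabla f(x)$, which has no auxiliary variable, converges to the minimizer. So does scalar RSAV when $\Delta tL\le2\psi$, by Remark 3.4 and the descent argument in Theorem 3.3. The failure is caused by the element-wise variables.

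## 5. Examples

### 5.1. The discrete Laplacian

The critical step size always satisfies
$$\Delta t_*\ge\frac{4(\psi+\sqrt\psi)}{\|\mathcal L\|}.$$
To see this, put $\Lambda=1+\Delta t\|\mathcal L\|$. Then $A+\Lambda A^{-1}\preceq(1+\Lambda)I$, and so
$$\theta_i\le1+\Lambda-\Lambda(A^{-1})_{ii}-1/(A^{-1})_{ii}\le(\sqrt\Lambda-1)^2 .$$
This is the Shisha–Mond inequality [10], and the bound follows from (2.6).

Now let $\mathcal L=-\Delta_h$ be the three-point periodic Laplacian on $m\ge3$ nodes with spacing $h$, and put $\nu=\Delta t/h^2$. Then $A_{ii}=1+2\nu$, and for fixed $\nu$,
$$(A^{-1})_{ii}=\frac1m\sum_{k=0}^{m-1}\frac1{1+4\nu\sin^2(\pi k/m)}\longrightarrow\frac1{\sqrt{1+4\nu}}\qquad(m\to\infty).$$
Thus $\theta_i\to\frac12(\sqrt{1+4\nu}-1)^2$. Each $\theta_i$ and this limit are strictly increasing in $\nu$, so (2.6) gives
$$\Delta t_*/h^2\longrightarrow2\psi+\sqrt{2\psi}.$$
For the value $\psi=0.95$ used in [13], the limit is about $3.28$. Although the Laplacian is treated implicitly and the energy law is unconditional, convergence from all starting points for all $L$-smooth objectives requires $\Delta t=O(h^2)$.

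### 5.2. The Hessian as the splitting operator

In Section 4 the objective was tailored to the splitting. We now take the best-informed splitting for a quadratic, namely its own Hessian. This is the variant called E-RSAVL in [13].

**Theorem 5.1.** *Let $f(x)=\delta+\frac12(Hx,x)$ with $\delta>0$ and $H$ symmetric positive definite, and take $\mathcal L=H$.*

*(i) If $H$ is diagonal, then $x^n\to0$ for every $\Delta t>0$ and every $x^0$.*

*(ii) If $H$ is not diagonal, there are $T>0$ and a nonempty open set $U$ such that $x^n$ converges to a nonzero point whenever $\Delta t\ge T$ and $x^0\in U$.*

*Proof of (i).* Fix $i$, and put $\xi=\sqrt{H_{ii}/2}\,|x_i|$ and $\lambda=\Delta tH_{ii}/(1+\Delta tH_{ii})\in(0,1)$. Equation (2.1) gives
$$\tilde r_i=\frac{r_i}{1+\lambda\xi^2/g^2},\qquad \xi^+=\Big(1-\frac{\lambda\tilde r_i}g\Big)\xi,\qquad r_i-\tilde r_i=\frac\xi g(\xi-\xi^+)\le\xi-\xi^+ .$$
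Thus $\xi$ is nonincreasing and $b_i-\xi^+\ge r_i-\xi$. Also $g_n-\xi_n\ge c_i:=\sqrt{\delta+\xi_0^2}-\xi_0>0$ for every $n$. By (2.2) and induction, $r_i^n-\xi_n\ge c_i$. Since every $|x_j|$ is nonincreasing, $g_n\le g_0$. Hence $\tilde r_i/g\ge c_i/(2g_0)$, and $\xi_n\to0$.

*Proof of (ii).* The matrix $G=H^{-1}$ is not diagonal. The scheme commutes with permutations and sign changes of the coordinates, so we may assume $G_{12}<0$. It is also invariant under $(x,r,\delta)\mapsto(tx,tr,t^2\delta)$, so we may choose $\delta$. For small $\eta>0$, take
$$\delta=\eta^4,\qquad \omega:=1/\Delta t\le\eta^4,\qquad U=\{x:\|Hx-e_1-\eta e_2\|<\eta^2\}.$$
All constants below depend only on $H$.

Write $p=p_1e_1+v$ with $v_1=0$, and put $\tilde{\boldsymbol\rho}=\tilde r/g$. Equation (2.1) gives
$$(H+\omega I)s=-\tilde{\boldsymbol\rho}\odot p,\qquad p^+=(\mathbf 1-\tilde{\boldsymbol\rho})\odot p-\omega s. \tag{5.1}$$
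We have $g=(\delta+\frac12(Gp,p))^{1/2}$, which is a Lipschitz function of $p$, and $\|p\|\le Cg$. From (2.3),
$$\|s\|\le C(r_1+\|v\|),\qquad\text{and in particular}\qquad \|s\|\le Cg. \tag{5.2}$$
Since $\sqrt f$ is convex, $g^+\ge g+(p,s)/(2g)$. Equivalently,
$$g^+-\tilde r_1\ge g-r_1+(v,s)/(2g). \tag{5.3}$$

*Step 1: the first iteration opens a gap.* At $n=0$ we have $2f=G_{11}+O(\eta)$ and $D=e_1e_1^T/G_{11}+O(\eta)$. By (2.3), $s=-\frac12Ge_1+O(\eta)$. It follows that
$$g_1=\tfrac12g_0+O(\eta),\qquad \tilde\rho_1=\tfrac12+O(\eta),\qquad \tilde\rho_j=1+O(\eta)\quad(j\ge2),$$
and that $(v,s)=\frac12\eta|G_{12}|+O(\eta^2)$. Also $b_1\le\tilde r_1+\eta^2\|s\|$. By (2.2), (5.1) and (5.3), there is $c=c(H)>0$ such that
$$g_1-r_1^1\ge2c\eta,\qquad \|v^1\|\le C\eta^2,\qquad r_j^1=g_1\quad(j\ge2). \tag{5.4}$$

*Step 2: later iterations.* Suppose that a state satisfies
$$g\ge c\eta,\qquad \|v\|\le\eta^{3/2},\qquad g-r_j\le\eta^{3/2}\quad(j\ge2). \tag{5.5}$$
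Then $\tilde\rho_j=r_j/g+v_js_j/(2f)=1+O(\sqrt\eta)$ for $j\ge2$. By (5.1) and (5.2),
$$\|v^+\|\le\tfrac12\|v\|+C\eta^4r_1. \tag{5.6}$$

Let $G_\omega=(H+\omega I)^{-1}$. By (5.1), $s_1=-(G_\omega)_{11}\tilde\rho_1p_1+O(\|v\|)$. Inserting this into the equation for $\tilde r_1$ gives
$$\tilde r_1=\frac{r_1}{1+a}+O(\|v\|),\qquad a=\frac{(G_\omega)_{11}p_1^2}{2f}=1+O(\sqrt\eta).$$
The estimate of $a$ uses $\|v\|/g=O(\sqrt\eta)$ and $\delta/f=O(\eta^2)$. Hence
$$r_1^+\le|\tilde r_1|+\eta^2\|s\|\le\tilde r_1+C(\|v\|+\eta^2r_1).$$
Together with (5.3), this yields
$$r_1^+\le\tfrac23r_1+C\|v\|,\qquad g^+-r_1^+\ge g-r_1-C(\|v\|+\eta^2r_1). \tag{5.7}$$

Next, (5.1) gives
$$p^+=\Big(1-\frac{r_1}{(1+a)g}\Big)p_1e_1+O(\|v\|+\eta^4r_1),$$
where the factor in parentheses lies in $[0,1]$. Since $g$ is Lipschitz in $p$, we get $g^+\le g+C(\|v\|+\eta^4r_1)$. For $j\ge2$ we have $b_j\ge\tilde r_j\ge r_j-C\|v\|$, so (2.2) gives
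$$g^+-r_j^+\le g-r_j+C(\|v\|+\eta^4r_1). \tag{5.8}$$

*Step 3: the gap persists.* By (5.4), condition (5.5) holds at $n=1$. Suppose that it holds for $1\le n\le M$, and put
$$S_r=\sum_{n=1}^{M+1}r_1^n,\qquad S_v=\sum_{n=1}^{M+1}\|v^n\| .$$
Summing (5.6) and the first inequality of (5.7) gives $S_v\le C\eta^2+C\eta^4S_r$ and $S_r\le C+CS_v$. Hence $S_r\le C$ and $S_v\le C\eta^2$, uniformly in $M$. By (5.4), (5.7) and (5.8), at level $M+1$ we have
$$g\ge g-r_1\ge2c\eta-C\eta^2,\qquad \|v\|\le C\eta^2,\qquad g-r_j\le C\eta^2\quad(j\ge2).$$
For small $\eta$ this implies (5.5), which therefore holds for all $n\ge1$.

By (5.2), $\sum_n\|s^n\|<\infty$. The limit of $x^n$ satisfies $f\ge c^2\eta^2>\delta$, so it is nonzero. ∎

In particular, (ii) applies to the finite-difference heat equation with Dirichlet conditions and at least two interior nodes. With the Laplacian as the splitting operator and a large time step, E-RSAV can reach a nonzero steady state.

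## 6. Conclusions

We have located two limits of the E-RSAV theory for non-diagonal splittings. Uniformly over all splittings, and for $\Delta t\le1/L$, the auxiliary variables have a positive lower bound if $f(x^0)/\inf f<e^{2\pi/\sqrt{27}}$, and both the bound and the constant are optimal. For a fixed splitting, the threshold is the step size at which $\max_i\big(A_{ii}-1/(A^{-1})_{ii}\big)$ reaches $4\psi$. Beyond either limit, the modified energy still decreases while the iterates can converge to a wrong point of a strongly convex quadratic. For bounded splittings and $\Delta t\le1/L$, the finitely many resets of Remark 3.2(d) prevent this.

The step size threshold is exact in the limit $L\to0$. For a given $L$, we have not decided whether convergence holds from all starting points when $1/\Delta t_*\le1/\Delta t<1/\Delta t_*+L/(2\psi)$. Nor have we determined the smallest $T$ in Theorem 5.1.
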